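# Deception-Proof Games: Leaked Exploration and the Exact Number of Intermediaries

Claude

*Autonomous unpublished manuscript*

**Abstract**—A player who observes the exploration of other bandit learners can bias their gradient estimates and shift the outcome in its own favor. Instead of trying to close this leak, we ask which games make it worthless. The answer is a separation condition: no player may both influence another's cost directly and have a stake in that player's preferences. We show that, under this condition, any $N$ players with stakes in one another must be accompanied by at least $\sigma(N)$ further players, where $\sigma(N)\approx\log_2N$ is the least $m$ with $\binom{m}{\lfloor m/2\rfloor}\ge N$. This number is exact. Every smooth, strictly strategy-proof allocation rule for $N$ users can be implemented with $\sigma(N)$ self-interested intermediaries so that unmodified bandit learning converges and no participant profits from any strategy, even if it sees all current exploration. With fewer intermediaries, under additional regularity conditions, one user can impersonate another and gain an amount that depends only on the rule. We also exhibit an attack that is uncorrelated with the victim's exploration and survives sign masking.

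## I. Introduction

Agents that learn from bandit feedback perturb their actions at random and correlate the perturbation, or *dither*, with the cost they observe [2], [3]. Tang, Abdelgalil and Poveda [1] showed that this procedure can be exploited. A player who receives a signal correlated with a rival's dither can add it to its own action and move the play to a *deceptive Nash equilibrium* (DNE), which it often prefers to the Nash equilibrium (NE). The countermeasures tested in [1] delay, mask or resample the dither, so each needs part of the current exploration to stay secret. We ask what can be done when nothing stays secret. *In which games is leaked exploration useless to the player who obtains it, and what does it take to place interdependent agents in such a game?*

***Contributions:*** We characterize the games in which the attack of [1] is robustly unprofitable at small gains. We introduce a quadratic attack, which shows that the same condition is necessary even if all costs are known exactly. The condition fails in every coupled, strongly monotone potential game. It also forces $N$ mutually dependent players to interact through an antichain of sets of other players, so Sperner's theorem bounds the number of those players from below. We attain the bound, for every smooth and strictly strategy-proof allocation rule, with a mechanism that withstands arbitrary unilateral strategies. Two users need exactly 2 intermediaries, ten need 5, and a million need 23. The intermediaries are not trusted: they are bandit learners whose dithers leak, and each may be the deceiver.

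***Related Literature:*** The closest results are the sufficient conditions for immunity and for profitable deception in [1], [4], and the first-order displacement formula of [5]. Manipulation by misreporting to one's own learning agent is studied in [6]. Other defenses enrich the feedback [7] or change the learning algorithm [8]; we keep both fixed and change the game. Our differential analysis of who affects whom is in the spirit of Satterthwaite and Sonnenschein [9]. The principle that no agent should control its own prices appears in Walker's mechanism [10]. The number $\sigma(N)$ comes from Sperner's theorem [11], and the set systems we use are Spencer's minimal completely separating systems [12]. We know of no earlier bound on the number of intermediaries needed against exploration leaks.

## II. Preliminaries

We write $\nabla_j$ and $D_j$ for the gradient and Jacobian with respect to the $j$-th block of variables, $\mathbb B_r(p)$ for a closed Euclidean ball, and $\mathrm{Proj}_E$ for projection onto a closed convex set $E$. An *antichain* is a family of sets none of which contains another. Sperner's theorem [11] states that an antichain of subsets of an $m$-element set has at most $\binom m{\lfloor m/2\rfloor}$ members. For $N\ge2$, let
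$$\sigma(N)=\min\Big\{m:\binom m{\lfloor m/2\rfloor}\ge N\Big\}=\log_2N+\tfrac12\log_2\log_2N+\mathcal O(1).$$
Constants in $\mathcal O(\cdot)$ may depend on the game, but not on the stage or the step sizes.

## III. Problem Setup

Player $i\in\{1,\dots,P\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$ and minimizes
$$J_i^q(x)=J_i(x)-q_i^\top x_i,$$
where $q_i$ is a private marginal value. Let $\mathcal X=\prod_i\mathcal X_i$ and $\mathcal G=(\nabla_iJ_i)_i$.

**Assumption 1.**

1. Each $\mathcal X_i$ is compact and convex, and contains a ball $\mathbb B_{r_i}(p_i)$.
2. Each $J_i$ is $C^2$ near $\mathcal X$, and its Hessian in $x_i$ is positive definite on $\mathcal X$.
3. For all $q$ in a nonempty open set $\mathcal Q$, there is a unique NE $x^*(q)$. It lies in $\operatorname{int}\mathcal X$, and $A=D\mathcal G(x^*(q))$ is invertible. □

The game is *strongly monotone* if $\langle\mathcal G(x)-\mathcal G(y),x-y\rangle\ge\gamma\|x-y\|^2$ on $\mathcal X$ for some $\gamma>0$. This is the setting of [1], and item 3 then holds with $\mathcal Q=\mathcal G(\operatorname{int}\mathcal X)$.

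By convexity, interior equilibria are exactly the interior solutions of $\mathcal G(x)=q$. Hence $x^*(\cdot)$ is a $C^1$ local diffeomorphism with Jacobian $M=A^{-1}$. We denote the blocks of these matrices by $A_{ij}$ and $M_{ij}$, and the equilibrium cost by $V_i(q)=J_i^q(x^*(q))$.

### A. Standard Bandit Feedback Algorithm

An *oblivious* player runs the algorithm of [1]–[3]:
$$\bar x_{i,k}=x_{i,k}+\delta\mu_{i,k},\qquad \widehat g_{i,k}=\frac{n_i}{\delta}J_i^q(\bar x_k)\mu_{i,k},\qquad x_{i,k+1}=\mathrm{Proj}_{\mathcal X_i^\delta}\big(x_{i,k}-\eta_k\widehat g_{i,k}\big).\tag{1}$$
Here $\mathcal X_i^\delta=p_i+(1-\delta/r_i)(\mathcal X_i-p_i)$ and $x_{i,1}\in\mathcal X_i^\delta$. We write $\mathcal F_k$ for the history before stage $k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

**Assumption 2.** Given $\mathcal F_k$, the dithers $\mu_{i,k}$ are independent and uniform on their unit spheres. The step sizes are positive, with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. □

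If all players whose actions appear in $J_i$ are oblivious, Taylor's formula gives
$$\mathbb E_k[\widehat g_{i,k}]=\nabla_iJ_i^q(x_k)+\mathcal O(\delta).\tag{2}$$

## IV. Bandit Feedback with Leaked Exploration

### A. Two Notions of Safety

One player $d$ is *deceptive* and the others are oblivious. A *strategy* of $d$ is any sequence of $\mathcal F_{k+1}$-measurable actions $\bar x_{d,k}\in\mathcal X_d$. It may use all costs, the whole history and all current dithers.

**Definition 1.** The game is *deception-proof at $q$* if, for every $\varepsilon>0$ and all sufficiently small $\delta$,
$$\liminf_{T\to\infty}\frac1T\sum_{k=1}^TJ_d^q(\bar x_k)\ge V_d(q)-\varepsilon\quad\text{a.s.}$$
for every $d$, strategy, initial condition and step-size sequence. □

The attack of [1] is much narrower. It adds $c\Gamma^\top\nabla_dJ_v$ to the block of $\mathcal G-q$ that belongs to a victim $v$, where $c$ is a gain and $\Gamma\in\mathbb R^{n_d\times n_v}$ describes the leak. For small $c$, the modified field has a unique zero $x_c^*$ near $x^*(q)$. In a strongly monotone game this is the DNE of [1]. We allow every $\Gamma$, since the deceiver can multiply its signal by a matrix.

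**Definition 2.** The game is *linearly deception-proof* if, for all $q\in\mathcal Q$, $d\ne v$ and $\Gamma$, we have $J_d^q(x_c^*)\ge V_d(q)$ for all $c$ near $0$. □

Both notions concern the deceiver's profit. Neither prevents a player from harming others.

### B. Leverage and Stakes

Let $s_{dv}=\nabla_{u_v}J_d^q(x^*(q+u))|_{u=0}$. Then
$$s_{dv}=\nabla_{q_v}V_d\quad(v\ne d),\qquad s_{dd}=\nabla_{q_d}V_d+x_d^*.\tag{3}$$

**Definition 3.** Let $d\neq v$. At $q$, player $d$ has *leverage* over $v$ if $\nabla_dJ_v(x^*(q))\ne0$ or $A_{vd}\ne0$. It has a *stake* in $v$ if $s_{dv}\ne0$. The game is *separated at $q$* if no player has both leverage over and a stake in the same player. □

### C. Mechanisms with Intermediaries

Consider $N\ge2$ *users* with private types $\theta_i\in\mathbb R^n$, where $\theta$ ranges over $\mathcal K=\{\theta:\max_i\|\theta_i\|<\rho\}$. A designer wants user $i$ to receive the allocation $f_i(\theta)\in\mathbb R^n$.

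A *mechanism* adds $m\geq0$ *intermediaries*. It specifies action sets of any dimensions, $C^2$ charges $\psi_i(x)$ for all $N+m$ players, and $C^2$ allocations $\phi_i(x)$ for the users. None of these depends on $\theta$. At the type profile $\theta$, the mechanism induces the game
$$J_i=\psi_i-\theta_i^\top\phi_i\quad\text{(users)},\qquad J_a=\psi_a\quad\text{(intermediaries)}.$$
The terms $q$ now stand for small private preferences that the designer has not modeled. The mechanism *implements* $f$ if, for each $\theta\in\mathcal K$, Assumption 1 holds with $0\in\mathcal Q$, and the equilibrium $x^\theta$ at $q=0$ satisfies $\phi_i(x^\theta)=f_i(\theta)$ for all users. We say that a mechanism has a property if all its induced games have it.

**Definition 4.** The rule $f$ is *truthful* if $f_i=\nabla_{\theta_i}U_i$ for functions $U_i\in C^2(\mathbb R^{Nn})$ with $\nabla^2_{\theta_i}U_i\succeq\alpha I$, $\alpha>0$. It is *fully coupled* if, at some $\theta\in\mathcal K$, $D_jf_i(\theta)\ne0$ for all $i\ne j$. □

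A smooth rule can be made strategy-proof by payments exactly when each $f_i$ is the gradient of a convex function of $\theta_i$ [13]. Truthfulness is the strict form of this condition.

## V. Main Results

We first relate safety to separation, then derive the structure that separation imposes, and finally determine the number of intermediaries.

### A. Characterization of Safe Games

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *The game is linearly deception-proof if and only if it is separated at every $q\in\mathcal Q$.*
2. *Let the game be strongly monotone. If it is deception-proof throughout $\mathcal Q$, then it is separated throughout $\mathcal Q$. If $n_i\ge2$ for all $i$, then deception-proofness at a single $q$ implies separation at that $q$.*

*Remark 1:* The last assertion uses the *quadratic coupling*
$$\bar x_{d,k}=\hat x_d+c\,(\mu_{v,k}^\top B\mu_{v,k})\,e,\qquad B=B^\top,\quad\operatorname{tr}B=0.\tag{4}$$
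This perturbation is uncorrelated with $\mu_{v,k}$ and is unchanged when the victim flips the sign of its dither. It also works when $\nabla_dJ_v(x^*)=0$, for instance against a relay with cost $\|x_v-x_d\|^2$. It therefore evades the zero-mean mask and both immunity conditions of [1]. There is no conflict with [1], whose couplings are linear in the dither and have amplitude $\mathcal O(\delta)$. The amplitude in (4) is small but independent of $\delta$. □

### B. Structure of Separated Games

**Theorem 2.** *Let Assumption 1 hold.*

1. *Suppose the game is separated at $q$, and some $N\ge2$ players all have stakes in one another at $q$. Then $P\ge N+\sigma(N)$.*
2. *Suppose the game is strongly monotone and $\mathcal G$ is a gradient. If the game is separated throughout $\mathcal Q$, then $A$ is block diagonal throughout $\mathcal Q$.*

In particular, a separated game with two or three players contains no pair of players with stakes in each other.

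*Remark 2:* For scalar actions and $J_i=\frac12A_{ii}x_i^2+\sum_{j\ne i}A_{ij}x_ix_j$, we have $V_d=-\frac12A_{dd}(x_d^*)^2$. Separation throughout $\mathcal Q$ then means $A_{vd}M_{dv}=0$ for $v\ne d$, that is, the relative gain array of $A$ is the identity. This is known to force $A$ to be triangular up to reordering in sizes two and three, but not in size four [14]. That threshold agrees with $2+\sigma(2)=4$. □

### C. The Exact Number of Intermediaries

**Theorem 3.** *Every truthful rule $f$ is implemented by a mechanism with $\sigma(N)$ intermediaries that has the following properties, under Assumption 2, for all $\theta\in\mathcal K$, all $q$ near $0$ and all small $\delta$.*

1. *If every player is oblivious, then $\limsup_k\|x_k-x^*(q)\|=\mathcal O(\delta)$ a.s.*
2. *The game is separated. For every player $d$ and every strategy,*
$$\liminf_{k\to\infty}J_d^q(\bar x_k)\ge V_d(q)-\mathcal O(\delta)\quad\text{a.s.},$$
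*with a constant independent of the strategy. In particular, the game is deception-proof.*
3. *The game is strongly monotone if there are constant matrices $F_{ij}$ with*
$$\|D_jf_i-F_{ij}\|\le\alpha/N\quad\text{on }\mathbb R^{Nn},\qquad i\ne j.\tag{5}$$

*Remark 3:* Strategy-proofness is necessary for items 1 and 2, because a user can run (1) with a false type. Condition (5) holds for every affine rule, and the costs can then be taken quadratic. If $\rho$ is small enough, it also holds for any truthful rule after a modification outside $\mathcal K$: cut off the difference between $U_i$ and its second-order Taylor polynomial at scale $\rho$, and replace $\alpha$ by $\alpha/2$. □

To measure what is lost with fewer intermediaries, define
$$\pi(f)=\min_{i\ne j}\ \sup\ \tfrac12(\theta_i-\theta_i')^\top\big(f_i(\theta')-f_i(\theta)\big),$$
where the supremum is over $\theta,\theta'\in\mathcal K$ that agree outside the blocks $i,j$. This number is positive for a fully coupled rule. Indeed, change $\theta_j$ so that $f_i$ moves by some $\xi\ne0$, and take $\theta_i'=\theta_i-h\xi$ with $h>0$ small.

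**Theorem 4.** *Let a mechanism with $m<\sigma(N)$ intermediaries implement a fully coupled $C^1$ rule $f$.*

1. *For some $\theta\in\mathcal K$, the induced game is not separated at $q=0$.*
2. *Suppose also that the mechanism is strongly monotone, its charges and allocations are real analytic, and the users' best responses are always interior. Let $\pi'<\pi(f)$. Then there are a user $i$, a profile $\theta\in\mathcal K$ and arbitrarily small $q$ for which the following holds. For each small $\delta$, user $i$ has a strategy that, from an open set of initial conditions, achieves*
$$\limsup_{k\to\infty}J_i^q(\bar x_k)\le V_i(q)-\pi'$$
*with probability tending to one as $\sum_k\eta_k^2\to0$.*

Item 2 shows that, in this class, no tuning of the mechanism makes the worst-case gain small. Combining Theorems 1, 3 and 4 gives the exact count.

**Corollary 1.** *Let $f$ be truthful and fully coupled. The least number of intermediaries in a linearly deception-proof implementation of $f$ is $\sigma(N)$. If (5) holds, the least number in a strongly monotone implementation that is deception-proof for all $q$ near $0$ is also $\sigma(N)$.*

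For strongly monotone mechanisms without scalar players, the lower bound needs deception-proofness only at $q=0$. Perfectly disinterested intermediaries therefore do not reduce the count.

## VI. Proofs of Main Results

### A. Proof of Theorem 1

*Item 1.* For small $c$ we have $x_c^*=x^*(q+u(c))$, where $u_v(c)=-c\Gamma^\top\nabla_dJ_v(x_c^*)$ and the other blocks of $u(c)$ vanish. Since $u_d(c)=0$,
$$J_d^q(x_c^*)=V_d(q+u(c)).\tag{6}$$
Suppose the game is separated throughout $\mathcal Q$. If $\nabla_dJ_v(x^*(q))=0$, then $x_c^*=x^*(q)$. Otherwise $d$ has leverage over $v$ on a ball around $q$, so $\nabla_{q_v}V_d=0$ on that ball. In both cases (6) equals $V_d(q)$ for small $c$.

Conversely, let $d$ have leverage over and a stake in $v$ at $q^0$. Then there are $q$ arbitrarily close to $q^0$ with
$$s_{dv}\ne0\quad\text{and}\quad\nabla_dJ_v(x^*(q))\ne0.\tag{7}$$
Indeed, the stake persists near $q^0$. If $\nabla_dJ_v$ vanishes at $x^*(q^0)$, its derivative in $x_v$ there is $A_{vd}^\top\ne0$. It is therefore nonzero at points arbitrarily close to $x^*(q^0)$, and these are equilibria for nearby $q$. At a point satisfying (7), take $\Gamma=\nabla_dJ_v\,s_{dv}^\top$. The derivative of (6) at $c=0$ is then $-\|s_{dv}\|^2\|\nabla_dJ_v\|^2<0$.

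*Item 2.* Fix $q$ with $s=s_{dv}\ne0$, and write $x^*=x^*(q)$. In view of (7), it suffices to refute deception-proofness at $q$ in two cases:

- (a) $\nabla_dJ_v(x^*)\ne0$;
- (b) $A_{vd}\ne0$ and $n_v\ge2$.

Let $u_v=-s$, let the other blocks of $u$ vanish, and set $\hat x=x^*(q+cu)$ for small $c>0$. Then
$$J_d^q(\hat x)=V_d(q)-c\|s\|^2+o(c).\tag{8}$$
All estimates below are uniform over $\delta\le c^2$. We put $x_{d,k}=\hat x_d$.

In case (a), choose $\Gamma$ with $\Gamma^\top\nabla_dJ_v(x^*)=s$. The deceiver plays $\bar x_{d,k}=\hat x_d+c\delta\Gamma\mu_{v,k}$, and we set $b(x)=\Gamma^\top\nabla_dJ_v(x)$.

In case (b), choose $e$ with $A_{vd}e\ne0$, and a symmetric traceless $B$ with $\frac2{n_v+2}BA_{vd}e=s$. To obtain $B$, take an orthonormal basis whose first vector is parallel to $A_{vd}e$, prescribe the first row and column, and cancel the trace with the $(2,2)$ entry. The deceiver plays (4), and we set $b(x)=\frac2{n_v+2}B\,D_d\nabla_vJ_v(x)\,e$.

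Both strategies are feasible for small $c$. In both cases $b$ is continuous, $b(x^*)=s$, and for $i\ne d$,
$$\mathbb E_k[\widehat g_{i,k}]=\nabla_iJ_i^q(x_k)+\mathbf 1_{\{i=v\}}\,c\,b(x_k)+o(c).\tag{9}$$
In case (a), this is Taylor's formula. In case (b), let $\tilde x_k$ be $x_k$ with block $d$ replaced by $\bar x_{d,k}$, and expand
$$J_i^q(\bar x_k)=J_i^q(\tilde x_k)+\delta\sum_{l\ne d}\nabla_lJ_i^q(\tilde x_k)^\top\mu_{l,k}+\mathcal O(\delta^2).$$
Since $\tilde x_k$ is invariant under $\mu_{i,k}\mapsto-\mu_{i,k}$,
$$\mathbb E_k[\widehat g_{i,k}]=n_i\,\mathbb E_k\big[\mu_{i,k}\mu_{i,k}^\top\nabla_iJ_i^q(\tilde x_k)\big]+\mathcal O(\delta).$$
Expanding this in $c$ gives (9), because the second derivatives are uniformly continuous and
$$\mathbb E[\mu_v^\top B\mu_v]=0,\qquad n_v\,\mathbb E\big[(\mu_v^\top B\mu_v)\mu_v\mu_v^\top\big]=\frac{2B}{n_v+2}.$$

The right side of (9) equals $\mathcal G_i(x_k)-\mathcal G_i(\hat x)+\mathbf 1_{\{i=v\}}c(b(x_k)-s)+o(c)$. The profiles $x_k$ and $\hat x$ agree in block $d$, and $\hat x_i\in\mathcal X_i^\delta$ for small $c$. Strong monotonicity and Lemma 1 in the Appendix therefore give, almost surely,
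$$\limsup_k\|x_k-\hat x\|\le\frac c\gamma\limsup_k\|b(x_k)-s\|+o(c).\tag{10}$$
As $b$ is bounded, (10) first yields $\limsup_k\|x_k-x^*\|=\mathcal O(c)$. By continuity of $b$, the right side of (10) is then $o(c)$.

All perturbations have conditional mean zero, so $\mathbb E_k[J_d^q(\bar x_k)]=J_d^q(x_k)+\mathcal O(c^2)$. By (8) and the martingale strong law, the upper limit of the deceiver's average cost is at most $V_d(q)-c\|s\|^2+o(c)$, almost surely and from every initial condition. Fixing a small $c$ and letting $\delta\to0$ refutes Definition 1. ∎

### B. Proof of Theorem 2

The chain rule gives $(s_{iv})_v=M^\top\nabla J_i^q(x^*)$. Equivalently,
$$\nabla_jJ_i^q(x^*)=\sum_vA_{vj}^\top s_{iv}\qquad\text{for all }i,j.\tag{11}$$
Take $j=i$. The left side vanishes at the equilibrium, and separation removes every term with $v\ne i$. Since $A_{ii}$ is invertible, separation at $q$ implies
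$$s_{ii}=0\qquad\text{for every }i.\tag{12}$$

*Item 1.* Let $I$ be the given set of $N$ players. By separation, no member of $I$ has leverage over another. For $j\in I$, let
$$L_j=\{a\notin I:A_{aj}\ne0\}.$$
For distinct $i,j\in I$, identity (11) reduces to
$$0=A_{jj}s_{ij}+\sum_{a\in L_j}A_{aj}^\top s_{ia}.$$
The first term is nonzero, so $i$ has a stake in some $a\in L_j$. Separation gives $A_{ai}=0$, so $a\in L_j\setminus L_i$. The sets $L_j$ thus form an antichain of $N$ subsets of the remaining $P-N$ players. Sperner's theorem gives $P-N\ge\sigma(N)$.

*Item 2.* By (3) and (12), $x_d^*=-\nabla_{q_d}V_d$ on $\mathcal Q$. Suppose $A_{vd}\ne0$ at $q$, with $v\neq d$. Then $\nabla_{q_v}V_d=0$ on a ball around $q$. On this ball $V_d$, and hence $x_d^*$, is independent of $q_v$, so $M_{dv}=0$. The identity $(MA)_{dd}=I$ therefore reduces to $M_{dd}A_{dd}=I$.

On the other hand, $A$ is symmetric and positive definite, so
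$$M_{dd}^{-1}=A_{dd}-A_{-d,d}^\top A_{-d,-d}^{-1}A_{-d,d}.$$
It follows that $A_{-d,d}=0$ for every $d$. ∎

### C. Proof of Theorem 3

*Construction.* Let $m=\sigma(N)$, and choose distinct sets $L_1,\dots,L_N$ of $\lfloor m/2\rfloor$ intermediaries each. For every ordered pair $i\ne j$, choose
$$a(i,j)\in L_j\setminus L_i.$$
Every intermediary is chosen at least once, since deleting an unused one would leave an antichain of size $N$ on $m-1$ elements.

The action of intermediary $a$ consists of the vectors $z_{ij}\in\mathbb R^n$ with $a(i,j)=a$. The vector $z_{ij}$ is the report about user $j$ that is used for user $i$, and we write $z_i=(z_{ij})_{j\ne i}$. The action of user $i$ is a pair $(t_i,y_i)\in\mathbb R^{2n}$.

Take $F_{ij}$ from (5) if that condition holds, and $F_{ij}=0$ otherwise. Define
$$W_i(\theta_i,z_i)=U_i(\theta_i,z_i)-\frac\alpha4\|\theta_i\|^2-\theta_i^\top\sum_{j\ne i}F_{ij}z_{ij}.$$
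This function is $\frac\alpha2$-strongly convex in $\theta_i$. Let $W_i^*(y_i,z_i)$ be its convex conjugate in $\theta_i$, and let $g_i=\nabla_{y_i}W_i^*$. Then $g_i(\cdot,z_i)$ is the inverse of $\nabla_{\theta_i}W_i(\cdot,z_i)$. By the implicit function theorem, $W_i^*$ is $C^2$, with positive definite Hessian in $y_i$. With $\omega=\alpha/N$, set
$$\phi_i=\frac\alpha2t_i+y_i+\sum_{j\ne i}F_{ij}z_{ij},\qquad\psi_i=\frac\alpha4\|t_i\|^2+W_i^*(y_i,z_i),\qquad\psi_a=\frac\omega2\sum_{a(i,j)=a}\|z_{ij}-t_j\|^2.\tag{13}$$
Let each $t_i$ and $z_{ij}$ range over $\mathbb B_{\rho+1}(0)$. Let each $y_i$ range over $\mathbb B_R(0)$, where $R$ exceeds the maximum of every $\|\nabla_{\theta_i}W_i\|$ on $\mathbb B_{\rho+1}(0)^N$. Each $\mathcal X_i^\delta$ is a product of balls, so the projection in (1) acts block by block.

*Equilibrium.* The blocks of the pseudogradient for $t_i$, $z_{ij}$ and $y_i$ are, respectively,
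$$\frac\alpha2(t_i-\theta_i),\qquad\omega(z_{ij}-t_j),\qquad g_i(y_i,z_i)-\theta_i.\tag{14}$$
Its Jacobian is block triangular in the order $(t,z,y)$, with positive definite diagonal blocks. For small $q$, best responses determine successively
$$t_i^*=\theta_i+\frac2\alpha q_{t_i},\qquad z_{ij}^*=t_j^*+\frac1\omega q_{z_{ij}},\qquad y_i^*=\nabla_{\theta_i}W_i(\theta_i+q_{y_i},z_i^*).\tag{15}$$
These points stay away from the boundary, so Assumption 1 holds and $x^*(q)\in\prod_i\mathcal X_i^\delta$ for small $\delta$. At $q=0$, substitution in (13) gives $\phi_i=f_i(\theta)$.

*Separation.* Call a player $v\neq d$ *shielded* from $d$ if the action of $d$ does not appear in the cost of $v$. There are two cases.

- Let $d$ be a user. Its cost involves only its own action and $z_d$. All other users are shielded from $d$. So is each intermediary $a(d,j)$, because $t_d$ appears only in the costs of members of $L_d$.
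- Let $d$ be an intermediary. Its cost involves only its own action and messages $t_j$ with $d\in L_j$. Each such user $j$ is shielded from $d$, because all components of $z_j$ belong to intermediaries outside $L_j$.

By (15), $V_d$ depends only on the private terms of $d$ and of the shielded players just listed. Player $d$ has no leverage over them, so the game is separated.

*Items 1 and 2.* Estimate (2) holds for every shielded player, whatever the deceiver does. Apply Lemma 1 to the blocks in (14). If user $j$ is shielded, then almost surely
$$\limsup_k\|t_{j,k}-t_j^*\|=\mathcal O(\delta).$$
If $a(i,j)$ is shielded too, the lemma with $\lambda=\omega$ and $e_k=\omega\|t_{j,k}-t_j^*\|+\mathcal O(\delta)$ gives
$$\limsup_k\|z_{ij,k}-z_{ij}^*\|=\mathcal O(\delta).$$
Hence every variable of another player that appears in $J_d^q$ is eventually played within $\mathcal O(\delta)$ of its equilibrium value. The cost $J_d^q$ is Lipschitz, and $V_d(q)=\min_{x_d}J_d^q(x_d,x_{-d}^*)$. This proves item 2.

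Without a deceiver, the two bounds hold for all $i\neq j$. On the compact action sets, $g_i$ is uniformly strongly monotone in $y_i$ and Lipschitz in $z_i$. A third application of Lemma 1, with $e_k=\mathcal O(\|z_{i,k}-z_i^*\|+\delta)$, gives $\limsup_k\|y_{i,k}-y_i^*\|=\mathcal O(\delta)$. This proves item 1.

*Item 3.* Let $\Delta$ denote differences between two profiles. We have $y_i=\nabla_{\theta_i}W_i(g_i,z_i)$. By (5), this expression is $\omega$-Lipschitz in each $z_{ij}$, so
$$\langle\Delta g_i,\Delta y_i\rangle\ge\frac\alpha2\|\Delta g_i\|^2-\omega\|\Delta g_i\|\sum_{j\ne i}\|\Delta z_{ij}\|.$$
Together with (14), this yields
$$\langle\Delta\mathcal G,\Delta x\rangle\ge\frac\alpha2\sum_i\big(\|\Delta t_i\|^2+\|\Delta g_i\|^2\big)+\omega\sum_{i\ne j}\Big(\|\Delta z_{ij}\|^2-\|\Delta z_{ij}\|\big(\|\Delta t_j\|+\|\Delta g_i\|\big)\Big).$$
Fix $\nu\in(1-1/N,1)$, and use the scalar inequality $z(t+g)\le\nu z^2+(t^2+g^2)/(2\nu)$. The right side is then at least
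$$\frac\alpha2\Big(1-\frac{N-1}{N\nu}\Big)\big(\|\Delta t\|^2+\|\Delta g\|^2\big)+\omega(1-\nu)\|\Delta z\|^2.$$
Both coefficients are positive, and $\|\Delta y\|=\mathcal O(\|\Delta g\|+\|\Delta z\|)$ by compactness. The game is therefore strongly monotone. ∎

### D. Proof of Theorem 4

*Item 1.* Suppose that every induced game is separated at $q=0$. Let $\mathcal V_i(\theta)$ be the cost of user $i$ at $x^\theta$. By the implicit function theorem and uniqueness, $x^\theta$ is $C^1$ in $\theta$. A change $d\theta_j$ moves it, to first order, as the private term $q_j=(D_j\phi_j)^\top d\theta_j$ would. Hence
$$\nabla_{\theta_j}\mathcal V_i=D_j\phi_j(x^\theta)\,s_{ij}-\mathbf 1_{\{i=j\}}f_i(\theta).\tag{16}$$
By (12), $f_i=-\nabla_{\theta_i}\mathcal V_i$. If $\nabla_{\theta_j}\mathcal V_i$ vanishes on a ball, with $j\neq i$, then $f_i$ is independent of $\theta_j$ on that ball.

Take a ball on which all $D_jf_i$ with $i\ne j$ are nonzero. Each open set $\{\nabla_{\theta_j}\mathcal V_i\ne0\}$ is dense in it, so these finitely many sets have a common point. By (16), all users have stakes in one another at that point. Theorem 2 gives $m\ge\sigma(N)$, a contradiction.

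*Item 2.* Say that $v$ *reads* $d\neq v$ if the charge or allocation of $v$ depends on $x_d$. There are distinct users $i,j$ for which one of the following holds:

- (A) $j$ reads $i$;
- (B) no user reads another user, and every reader of $j$ reads $i$.

Indeed, if no user reads another, the users' reader sets are $N$ subsets of the $m$ intermediaries. By Sperner's theorem, one of them is contained in another.

We show that $i$ can impersonate $j$. Call a type profile *generic* if the cost of every reader of $i$ depends on $x_i$ in the induced game. This excludes at most a proper affine subspace of types for each user. Choose generic $\theta,\theta'\in\mathcal K$ that agree outside blocks $i,j$ and satisfy
$$(\theta_i-\theta_i')^\top\big(f_i(\theta')-f_i(\theta)\big)>2\pi'.$$
The left side is the sum of two cost reductions: that of type $\theta_i$ on moving from $x^\theta$ to $x^{\theta'}$, and that of type $\theta_i'$ on moving back. After exchanging $\theta$ and $\theta'$ if necessary, the game induced by $\theta$ therefore satisfies
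$$J_i(x^{\theta'})<J_i(x^\theta)-\pi'.$$
We work in this game from now on.

Let $\mathcal R$ be the set of readers of $i$, and let $\mathcal U$ contain all players outside $\mathcal R\cup\{i\}$. In case (A), put $\hat x=x^{\theta'}$. In case (B), obtain $\hat x$ from $x^{\theta'}$ by replacing block $j$ with the best response of type $\theta_j$. In both cases $\hat x$ is interior, and
$$J_i(\hat x)=J_i(x^{\theta'}),\qquad\mathcal G_v(\hat x)=0\quad(v\in\mathcal U).$$
This uses that the players in $\mathcal U\setminus\{j\}$ have the same costs under $\theta$ and $\theta'$. In case (B), it also uses that neither they nor $i$ read $j$.

By analyticity, there are points $\tilde x$ arbitrarily close to $\hat x$ with $\nabla_iJ_v(\tilde x)\ne0$ for all $v\in\mathcal R$. Set $q_v=\mathcal G_v(\tilde x)$ for $v\in\mathcal U$, and let the other blocks of $q$ vanish. Then $q\to0$ as $\tilde x\to\hat x$, so $J_i^q(\tilde x)<V_i(q)-\pi'$ when $\tilde x$ is close enough.

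Choose a ball $\mathbb B_r(\tilde x)\subset\operatorname{int}\mathcal X$ on which these gradients do not vanish, and put $x_{i,k}=\tilde x_i$. While $x_k$ is in this ball, user $i$ plays
$$\bar x_{i,k}=\tilde x_i-\delta\sum_{v\in\mathcal R}\frac{\mathcal G_v(\tilde x)^\top\mu_{v,k}}{\|\nabla_iJ_v(x_k)\|^2}\,\nabla_iJ_v(x_k).$$
Outside the ball it plays $\tilde x_i$. This is feasible for small $\delta$. Inside the ball, Taylor's formula gives, for every $v\ne i$,
$$\mathbb E_k[\widehat g_{v,k}]=\mathcal G_v(x_k)-\mathcal G_v(\tilde x)+\mathcal O(\delta).$$

Let $\|x_1-\tilde x\|<r/2$, and apply Lemma 1 with $\lambda=\gamma$ and $e_k=\mathcal O(\delta)\le\gamma r/2$. By item 2 of the lemma, the iterates never leave the ball on the event $\{\tau<r^2/2\}$, whose probability tends to one as $\sum_k\eta_k^2\to0$. On that event, item 1 of the lemma gives $\limsup_k\|\bar x_k-\tilde x\|=\mathcal O(\delta)$. The claim follows for small $\delta$. ∎

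## VII. Numerical Example

All values in this section are computed in closed form. Consider the resource-allocation game of [1] without its capacity penalty:
$$J_i(x)=\|x_i\|^2+x_i^\top x_{3-i}-\theta_i^\top x_i,\qquad\mathcal X_i=[0,5]^2,\qquad\theta_1=(4,5),\quad\theta_2=(6,4).$$
Its interior equilibria follow the rule $f_i(\theta)=(2\theta_i-\theta_{3-i})/3$. Here $x^*=((2/3,2),(8/3,1))$ and $V_i=-\|x_i^*\|^2$. Player 2 has leverage over player 1, and its stake is $s_{21}=\frac23x_2^*$.

Suppose player 1 masks the sign of its dither. Let player 2 use (4) with $c=1$, $e=x_2^*/\|x_2^*\|$, $B=2ee^\top-I$ and $\hat x_2=x_2^*+e/6$. The victim's estimator acquires the bias $e/2$, and its iterates converge to $x_1^*-e/3\approx(0.35,1.88)$. After paying $1/2$ for its own perturbation, player 2 lowers its average cost by $\sqrt{73}/9-17/36\approx0.48$.

For the same rule, construction (13) gives the strongly monotone four-player mechanism
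$$\phi_i=\tfrac13t_i+y_i-\tfrac13z_i,\qquad\psi_i=\tfrac16\|t_i\|^2+\tfrac32\|y_i\|^2,\qquad\psi_{a_i}=\tfrac16\|z_i-t_{3-i}\|^2,$$
where intermediary $a_i$ controls $z_i$. User 2 can still steer $a_1$, but its cost does not depend on $z_1$. Its cost does depend on $z_2$, but it can influence neither $a_2$ nor the message $t_1$ that $a_2$ tracks. With only one intermediary, every mechanism covered by item 2 of Theorem 4 admits gains arbitrarily close to $\pi(f)=\rho^2/12$.

The capacity penalty of [1] can be included. Its curvature is at most $1$ on the action box. If it is extended with curvature in $[0,1]$, the resulting equilibrium rule is truthful and satisfies (5) with $\alpha=1/3$ and $F_{ij}=-\frac14I$.

## VIII. Conclusion

Leaked exploration can be made unprofitable by the structure of the game alone. For $N$ fully coupled users this takes exactly $\sigma(N)$ intermediaries. That many are necessary against small linear couplings, and they suffice against arbitrary unilateral strategies. The analysis is restricted to smooth costs, interior equilibria and a single deceiver, and the mechanisms need not balance the budget. It remains open whether strong monotonicity can always be achieved without (5), and what the exact count is for rules with sparse dependence.

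## IX. Appendix

The following stochastic approximation estimate is of a standard kind. In each application, $w_k$ is a block of iterates minus a feasible target, so its first hypothesis follows from the nonexpansiveness of the projection.

**Lemma 1.** *Let $w_k$ and $h_k$ be uniformly bounded random vectors, measurable with respect to $\mathcal F_k$ and $\mathcal F_{k+1}$ respectively, with $\|w_{k+1}\|\le\|w_k-\eta_kh_k\|$. Let the step sizes satisfy Assumption 2, and put $S=\sum_k\eta_k^2$. Given $\lambda>0$ and random $e_k\ge0$, call stage $k$ good if*
$$\langle\mathbb E_k[h_k],w_k\rangle\ge\lambda\|w_k\|^2-e_k\|w_k\|.$$

1. *Almost surely on the event that all stages are good, $\limsup_k\|w_k\|\le\lambda^{-1}\limsup_ke_k$.*
2. *Suppose $\lambda^2S\le1$. There is a random $\tau\ge0$ with $\mathbb E[\tau]\le C(S+\sqrt S)$, where $C$ depends only on the bounds for $w_k$ and $h_k$, such that whenever all stages before $k$ are good,*
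$$\|w_k\|^2\le\max\Big\{\|w_1\|^2,\ \lambda^{-2}\max_{l<k}e_l^2\Big\}+\tau.$$

*Proof.* Define
$$\zeta_k=\eta_k^2\|h_k\|^2-2\eta_k\langle h_k-\mathbb E_k[h_k],w_k\rangle.$$
The first terms have sum $\mathcal O(S)$, and the second are martingale differences with total variance $\mathcal O(S)$. Hence the tails $\tau_k=\sum_{l\ge k}\zeta_l$ exist and tend to zero almost surely. By Doob's inequality, $\tau=2\sup_k|\tau_k|$ satisfies the stated bound.

At a good stage, expanding the square and using $2e_k\|w_k\|\le\lambda\|w_k\|^2+e_k^2/\lambda$ gives
$$\|w_{k+1}\|^2\le(1-\lambda\eta_k)\|w_k\|^2+\eta_ke_k^2/\lambda+\zeta_k.$$
Thus $Y_k=\|w_k\|^2+\tau_k$ satisfies
$$Y_{k+1}\le(1-\lambda\eta_k)Y_k+\lambda\eta_k\big(e_k^2/\lambda^2+\tau_k\big).$$
Item 1 follows because $\eta_k\to0$ and $\sum_k\eta_k=\infty$. Under the hypothesis of item 2, the right side is a convex combination at every stage, and the bound follows by induction. ∎
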